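# Sharp Limits of Semi-Supervised Cross-Validation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-supervised cross-validation bound certifies a classifier by adding two terms: the error of the $k$ fold classifiers and their disagreement with the final classifier. Kääriäinen showed that, under a consistency assumption and a noise condition, the best such bound among $N$ candidate models converges to the Bayes error. We determine how tight the bound can be made *uniformly over labelings* by any choice of learning algorithms. We consider binary labels, a fixed number $k$ of folds, and algorithms that share no random seed between training runs.

For a single model, the worst-case expected bound is at least $2-2^{-1/(k-1)}$ times the best error in any nontrivial comparison class, for every marginal distribution and every sample size. The constant is asymptotically attained for every VC class when the marginal is known and has no atoms. For selection among $N$ models on a sufficiently large finite domain with the uniform marginal, the optimal worst-case gap to the Bayes error is $N^{-k+o(1)}$ in the large-sample limit.

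## 1 Introduction

An error guarantee is useful only if it is close to the error that can be achieved. When a guarantee is loose, one may hope to repair it by collecting more data or by designing the learning algorithm to suit the bound. We show that for the semi-supervised cross-validation (CV) bound [2, 3] both remedies have a limit, and we compute that limit.

We use the setting of Kääriäinen [1]. Examples come from a standard Borel space $\mathcal X$ with marginal distribution $\mu$. Labels are binary and are described by a *labeling* $\eta(x)=P(Y=1\mid X=x)$. We observe a labeled sample $S$ of size $n$ and an unlabeled sample $U$ of size $m$. The generalization error of a classifier $f$ is $\epsilon(f)$, and the disagreement of two classifiers is $d(f,g)=\mu(f\ne g)$. A *model* is a learning algorithm with its parameters fixed.

The method of [1] computes the CV bound for each of $N$ models and returns the classifier with the smallest bound. Suppose that one of the models is consistent and that $\eta$ is bounded away from $1/2$. Then the returned guarantee converges to the Bayes error $\epsilon(f_{\rm bayes})$. This is a statement about one distribution at a time. We ask how good the guarantee can be for all labelings at once, when the models may be designed with knowledge of $\mu$, $n$ and $k$.

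- **One model.** The best possible ratio between the expected bound and the error of the best classifier in a nontrivial comparison class is
$$\rho_k=2-2^{-1/(k-1)}.$$
This is $1.5$ for two folds and about $1.074$ for ten. The lower bound holds for every marginal and sample size (Theorem 1). It is attained asymptotically for every atomless marginal and every VC class (Theorem 2).
- **Selection among $N$ models.** Let $\mu$ be uniform on a finite set whose size is at least a constant times $N^k$. At every sample size, some labeling makes the returned guarantee exceed the Bayes error by $\Omega(N^{-k})$ with constant probability (Theorem 3). For large samples, suitable models achieve an expected gap of $N^{-k+o(1)}$ for all labelings (Theorem 4).

The lower bounds concern the guarantee, and the hard labeling may depend on $n$. They do not say that the learned classifier is bad. On a finite domain, for example, the classical bound for a finite hypothesis class converges uniformly to the Bayes error. The lower bounds also require that training runs share no random seed. We show in Section 3.3 that this restriction is necessary.

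Disagreement bounds remain in use [4], but we know of no earlier result on their optimal tightness over all learning algorithms. Known minimax results for cross-validation concern the mean squared error of the CV estimate [5], and the impossibility results of [6] concern samples too small for learning.

The closest work is on replicability. With a shared seed, random thresholds make learning reproducible [7], and VC classes can be learned so that independent runs nearly agree [8]. Without a seed, topological arguments show that no accurate learner on $M$ points can always return one *identical* classifier with probability much above $1/M$ [9, 10]. Our use of fixed points follows those papers. Their conclusion forces only a disagreement of $1/M$, which vanishes on large domains. Lemma 5 extends it to approximate agreement at a scale independent of $M$, and Theorem 1 gives the exact obstruction on continuous domains. Other borrowed techniques are credited where they are used.

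## 2 The semi-supervised cross-validation bound

Let $k\ge2$ divide $n$, and let $\delta\in(0,1)$. The bound for a model is computed as follows.

- Partition $S$ at random into $k$ folds $S_i$ of equal size.
- Train $f$ on $S$. For each $i$, train $f_i$ on $S$ with $S_i$ deleted, and let $\hat e_i$ be its error rate on $S_i$.
- Let $f_{\rm rand}$ classify each example by an independently and uniformly chosen $f_i$. Let $\hat d$ be the fraction of $U$ on which $f_{\rm rand}$ and $f$ disagree.

The bound is
$$B=\frac1k\sum_{i=1}^k\overline{\rm Bin}\Big(\hat e_i,\frac nk,\frac{\delta}{2k}\Big)+\overline{\rm Bin}\Big(\hat d,m,\frac\delta2\Big),$$
where $\overline{\rm Bin}$ is the inverse binomial tail. With $N$ models, $\delta$ is split equally among them and the returned guarantee is $\min_jB_j$.

As in [1], a model sees only its labeled training sample. It may be any measurable rule, and it may depend on the order of the examples. It may also be randomized, with independent coins in each run.

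We work with the quantity that $B$ estimates,
$$B^\circ=\frac1k\sum_{i=1}^k\big(\epsilon(f_i)+d(f,f_i)\big).$$

**Lemma 1** *We have $\mathbb EB\ge\mathbb EB^\circ$ and $P(B\ge B^\circ)\ge1-\delta$. For fixed $k$ and $\delta$, $\mathbb E|B-B^\circ|\to0$ as $n,m\to\infty$, uniformly over models and distributions.*

*Proof.* Given $f_i$, the rate $\hat e_i$ is a binomial proportion with mean $\epsilon(f_i)$. Given all the classifiers, $\hat d$ is a binomial proportion with mean $\frac1k\sum_i d(f,f_i)$. The second claim is the union bound for the $k+1$ binomial confidence limits.

For $\delta'\le1/2$ we have
$$\hat p\le\overline{\rm Bin}(\hat p,s,\delta')\le\hat p+\sqrt{\ln(1/\delta')/(2s)}.$$
The left inequality holds because an integer binomial mean is also a median, and the right one is Hoeffding's inequality. The other two claims follow. □

We will use the following representation of the folds. Give each example an independent uniform time stamp, and let $Z_1,\dots,Z_k$ be independent blocks of $n/k$ stamped examples. Sorting all examples by time produces an iid sample together with an independent random partition into folds. Thus, apart from their coins, $f$ is a symmetric function of the iid blocks $Z_1,\dots,Z_k$, and each $f_i$ is one fixed symmetric function of the blocks other than $Z_i$. This holds even for order-dependent models.

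Below, $\mathrm{clip}$ denotes truncation to $[0,1]$, and $u\oplus v=u(1-v)+v(1-u)$. Note that $u\oplus v\ge|u-v|$ for $u,v\in[0,1]$.

## 3 The best possible bound for a single model

### 3.1 An isoperimetric inequality for folds

We first show that an uncertain prediction must be sensitive to the deletion of a fold. Define $\phi_1(u)=1-u$ and
$$\phi_r(u)=r\big(u^{1-1/r}-u\big)\quad(r\ge2),\qquad J_r(u)=\min\{\phi_r(u),\phi_r(1-u)\}.$$
The function $J_r$ is concave, symmetric about $1/2$, and zero at $0$ and $1$.

Moreover, $J_r=\phi_r$ on $[1/2,1]$. This is clear for $r=1$. For $r\ge2$, the function $u^{1-1/r}-(1-u)^{1-1/r}$ is convex on $[1/2,1]$, so it lies below its chord $2u-1$.

**Lemma 2** *Let $Z_1,\dots,Z_r$ be independent, and let $F,G_1,\dots,G_r$ be $[0,1]$-valued functions of them. If $G_i$ does not depend on $Z_i$ for each $i$, then*
$$\sum_{i=1}^r\mathbb E[F\oplus G_i]\ge J_r(\mathbb EF).$$

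For indicator functions with $G_i\ge F$, this follows from the Loomis–Whitney inequality [11]. We need to allow errors in both directions. The proof uses induction on coordinates, a standard method in isoperimetry [12].

*Proof.* For $r=1$, $G_1$ is constant and the left side is at least $\min\{\mathbb EF,1-\mathbb EF\}$.

Let $r\ge2$, and put $p=\mathbb EG_r$ and $V=\mathbb E[F\mid Z_r]$. After complementing all the functions if necessary, we may assume $p\ge1/2$. Apply the induction hypothesis, given $Z_r$, to the first $r-1$ terms, and apply Jensen's inequality to the last. The sum is then at least $\mathbb E\Psi(V)$, where
$$\Psi(u)=J_{r-1}(u)+|u-p|.$$

Consider the affine function
$$\ell(u)=p+u\big((r-1)p^{-1/(r-1)}-r\big).$$
We have $\ell(0)=p=\Psi(0)$ and $\ell(p)=\phi_{r-1}(p)=\Psi(p)$. By Bernoulli's inequality and $p\ge1/2$,
$$\ell(1)=(r-1)\big(p^{-1/(r-1)}-1\big)-(1-p)\le\frac{1-p}{p}-(1-p)\le1-p=\Psi(1).$$
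Since $\Psi$ is concave on each of $[0,p]$ and $[p,1]$, it follows that $\Psi\ge\ell$ on $[0,1]$.

The inequality of arithmetic and geometric means gives $p+(r-1)up^{-1/(r-1)}\ge ru^{1-1/r}$, that is, $\ell\ge\phi_r$. Hence $\mathbb E\Psi(V)\ge\ell(\mathbb EF)\ge J_r(\mathbb EF)$. □

**Lemma 3** *Fix a model, a distribution and a point $x$, and let $p=P(f_1(x)=1)$. Then*
$$P\big(f(x)\ne f_1(x)\big)\ge(\rho_k-1)\min\{p,1-p\}.$$

*Proof.* Put $r=k-1$. Let $F$ and $G_i$ be the conditional probabilities, given the blocks, that $f(x)=1$ and that $f_i(x)=1$. Let $c$ be the probability to be bounded. By symmetry and the independence of the coins, $c=\mathbb E[F\oplus G_i]$ for every $i$.

Let $V=\mathbb E[F\mid Z_1]$. The term $i=1$ gives
$$c\ge\mathbb E|V-p|\ge\mathbb E|V-\tfrac12|-|p-\tfrac12|.$$
Now apply Lemma 2, given $Z_1$, to the other $r$ terms. By the concavity of $J_r$,
$$rc\ge\mathbb EJ_r(V)\ge J_r(\tfrac12)\big(1-2\,\mathbb E|V-\tfrac12|\big).$$
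Since $J_r(1/2)=\frac r2(2^{1/r}-1)$, the two displays yield
$$c\ge(2^{1/r}-1)\big(\min\{p,1-p\}-c\big).$$
Solving for $c$ proves the claim. □

For $k=3$ and $p=1/2$, Lemma 3 is the density-$1/2$ case of the asymptotic Ahlswede–Katona theorem on adjacent edges in graphs [13].

### 3.2 The lower bound

A model can avoid disagreement by committing to a prediction. A fixed point argument gives a labeling under which its commitments are wrong.

**Theorem 1** *Let $\mu$ be any marginal, and let $h_0,h_1$ be classifiers with $d(h_0,h_1)=2L$. For every model and all $n,m$, there is a labeling such that*
$$\min\{\epsilon(h_0),\epsilon(h_1)\}\le L\qquad\text{and}\qquad\mathbb EB\ge\rho_kL.$$
*If $\mu$ has no atoms, the labeling can be taken $\{0,1\}$-valued at an arbitrarily small loss in the second inequality.*

*Proof.* Let $R=\{h_0\ne h_1\}$, and let $K$ be the set of labelings that equal $h_0$ outside $R$. Every $\eta\in K$ satisfies $\epsilon(h_0)+\epsilon(h_1)=2L$, which gives the first inequality. The set $K$ is convex, and it is compact and metrizable in the weak topology of $L^2(\mu)$.

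The probability of any fixed event concerning the sample, the folds and the coins is weakly continuous on $K$. Indeed, the density of the sample is a product of factors $\eta(x_i)$ or $1-\eta(x_i)$. If the labelings converge weakly, the integrals of these bounded densities against product functions converge, and product functions span a dense subspace of $L^1(\mu^n)$.

Put $p_\eta(x)=P(f_1(x)=1)$. By dominated convergence, $\eta\mapsto p_\eta$ is continuous from the weak topology to the norm topology. Likewise,
$$\mathbb EB^\circ=\int\Big(\eta(x)\oplus p_\eta(x)+P\big(f(x)\ne f_1(x)\big)\Big)\,d\mu(x)\tag{1}$$
is weakly continuous on $K$.

Fix $\gamma>0$. Map $\eta$ to the labeling in $K$ that equals
$$\mathrm{clip}\Big(\frac12-\frac{p_\eta-1/2}{2\gamma}\Big)$$
on $R$. This map is norm continuous and has compact image. By Schauder's theorem it has a fixed point $\eta$.

Let $x\in R$ and $t=|p_\eta(x)-1/2|$. The identity $u\oplus v=\frac12-2(u-\frac12)(v-\frac12)$ shows that $\eta(x)\oplus p_\eta(x)$ is always at least $1/2$, and equals $1/2+t$ when $t\ge\gamma$. By Lemma 3 and $\rho_k\le2$, the integrand of (1) at $x$ is at least
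$$\tfrac12+t-\gamma+(\rho_k-1)(\tfrac12-t)\ge\tfrac12\rho_k-\gamma.$$
Thus $\mathbb EB^\circ\ge\rho_kL-\gamma$. Since (1) attains its maximum on $K$ and $\gamma$ is arbitrary, that maximum is at least $\rho_kL$. Lemma 1 transfers the inequality to $B$.

If $\mu$ has no atoms, the $\{0,1\}$-valued labelings are weakly dense in $K$. The last claim follows from the continuity of (1). □

Consequently, if a class $H$ contains two classifiers at positive distance, no sequence of models satisfies $\mathbb EB\le\rho\inf_{h\in H}\epsilon(h)+o(1)$ uniformly with $\rho<\rho_k$. For atomless marginals this remains true for noiseless labels.

### 3.3 A model that attains the lower bound

The construction extracts a random threshold from the sample by taking a maximum, as in min-hashing [14]. This can be done in two ways, one suited to each label. The model switches between them at different moments for different test points, so that the switch itself causes almost no disagreement.

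**Theorem 2** *Let $\mu$ have no atoms, and let $H$ be totally bounded with respect to $d$, as every VC class is. Fix $k$, $\delta$ and $\gamma\in(0,1/2)$. For all large enough $n,m$, there is a deterministic, order-invariant model such that for every labeling*
$$\mathbb EB\le\rho_k\inf_{h\in H}\epsilon(h)+4\gamma.$$

*Proof.* Choose a finite partition of $\mathcal X$ into cells of positive measure such that every $h\in H$ is within $\gamma$ of a classifier that is constant on each cell. Choose $\xi\colon\mathcal X\to[0,1]$ that is uniformly distributed conditionally on each cell.

For a training sample $T$, let $\hat\eta_C$ be the average label in cell $C$, or $1/2$ if the cell is empty. Define
$$t_C=\mathrm{clip}\Big(\frac12+\frac{\hat\eta_C-1/2}{\gamma}\Big),\qquad W(T)=\Big(\max_{(x,y)\in T}\xi(x)\Big)^{n(k-1)/k}.$$
At a point $x\in C$, the model predicts
$$I(W\le t_C)\ \text{ if } t_C>\tfrac12+\gamma\xi(x),\qquad I(W>1-t_C)\ \text{ otherwise.}\tag{2}$$

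The variable $W(S\setminus S_1)$ is uniform on $[0,1]$. It is at most $W(S)$, whose distribution function is $t^{k/(k-1)}$. Therefore
$$P\big(W(S\setminus S_1)\le t<W(S)\big)=\psi(t):=t-t^{k/(k-1)}.$$
The function $\psi$ is 1-Lipschitz and satisfies $\psi(1/2)=(\rho_k-1)/2$. It is decreasing on $[1/2,1]$, because $(k/(k-1))^{k-1}\ge2$.

Let $\eta_C$ be the mean of $\eta$ on $C$, and define $t_C^*$ from $\eta_C$ as $t_C$ was defined from $\hat\eta_C$. Then $t_C-t_C^*\to0$ in probability, uniformly over labelings. When $|t_C-t_C^*|\le\theta$, replacing $t_C$ by $t_C^*$ changes (2) only in two cases:

- $W$ is within $\theta$ of $t_C^*$ or $1-t_C^*$;
- $\frac12+\gamma\xi(x)$ is within $\theta$ of $t_C^*$.

For both training sizes, $W$ has density at most 2. For a random $x\in C$, the two cases thus have total probability at most $8\theta+2\theta/\gamma$. We may therefore make the replacement at a uniform cost of $o(1)$ in (1).

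After the replacement, $P(f_1(x)=1)=t_C^*$ for every $x\in C$, whichever branch of (2) applies. The expected error conditional on $C$ is therefore $t_C^*\oplus\eta_C$. Write $L_C=\min\{\eta_C,1-\eta_C\}$.

If $|\eta_C-1/2|\ge\gamma/2$, then $t_C^*\in\{0,1\}$. The error on $C$ is $L_C$ and there is no disagreement.

Otherwise the error on $C$ is at most $1/2$. In the first branch of (2), the disagreement probability is $\psi(t_C^*)$ with $t_C^*\ge1/2$. In the second it is $\psi(1-t_C^*)$ with $1-t_C^*\ge1/2-\gamma$. Error and disagreement together are thus at most $\rho_k/2+\gamma\le\rho_kL_C+2\gamma$.

Finally, $\sum_C\mu(C)L_C\le\inf_{h\in H}\epsilon(h)+\gamma$. As $\rho_k\le3/2$, we get $\mathbb EB^\circ\le\rho_k\inf_{h\in H}\epsilon(h)+3.5\gamma+o(1)$, and Lemma 1 completes the proof. □

The proof also shows why shared seeds must be excluded. If all runs receive the same uniform variable $W$ and predict $I(W\le t_C)$, the expected disagreement tends to zero. The factor $\rho_k$ then becomes 1, whether or not $\mu$ has atoms. For atomless $\mu$, one extra unlabeled example shown to every run provides such a seed. The convention in [1] that the learning algorithms use only labeled data therefore has a real cost.

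## 4 Model selection based on the bound

Taking the smallest of $N$ bounds can help, since a labeling that makes one model unstable may leave another stable. We now determine how much it can help.

Throughout this section $\mu$ is uniform on $\mathcal X=\{1,\dots,M\}$, so $d$ is the normalized Hamming distance. We write $e(h)=\epsilon(h)-\epsilon(f_{\rm bayes})$ for the excess error, and $\mathrm{Ball}(h,\sigma)$ for the closed ball of radius $\sigma$ around $h$.

### 4.1 The lower bound

The first lemma shows that a model whose bound is sometimes tight must concentrate some of its outputs in a small ball. Its proof adapts the entropy argument for Sidorenko's inequality on paths [15].

**Lemma 4** *Suppose that $P(B^\circ\le\epsilon(f_{\rm bayes})+\Delta)=\beta>0$. Then there is a classifier $h$ such that*
$$P\big(d(f_1,h)\le k^2\Delta\ \text{ and }\ e(f_1)\le k\Delta\big)\ge\beta^{k-1}.$$

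*Proof.* Let $E$ be the event in the hypothesis. On $E$ we have $\sum_i(e(f_i)+d(f,f_i))\le k\Delta$. Hence every fold classifier has excess error at most $k\Delta$, and any two are within distance $k\Delta$.

Put $r=k-1$ and take iid blocks $Z_1,\dots,Z_{2r}$. For $0\le i\le r$, let $T_i$ consist of $Z_{i+1},\dots,Z_{i+r}$ and independent coins $\omega_i$. Let $g_i$ be the classifier trained from $T_i$.

For $1\le i\le r$, run the CV procedure on the $k$ blocks $Z_i,\dots,Z_{i+r}$. Use $\omega_{i-1}$ when the last block is deleted, $\omega_i$ when the first is deleted, and new coins in all other runs. Then $g_{i-1}$ and $g_i$ are two of the fold classifiers of this procedure. Let $E_i$ be its copy of the event $E$.

By symmetry, there is one function $q$ such that
$$P(E_i\mid T_{i-1})=q(T_{i-1}),\qquad P(E_i\mid T_i)=q(T_i),\qquad\mathbb Eq(T_i)=\beta.$$
Define a new probability measure $\tilde P$ as follows. Draw $T_0$ with density $q/\beta$. Then, for $i=1,\dots,r$, draw the new variables of the $i$th procedure conditionally on $T_{i-1}$ and $E_i$.

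If $T_{i-1}$ has density $q/\beta$, then the $i$th procedure has law $P(\cdot\mid E_i)$, so $T_i$ has density $q/\beta$ too. The density of $\tilde P$ with respect to $P$ is zero outside $\bigcap_iE_i$, and where it is positive it equals $1/(\beta\prod_{i=1}^{r-1}q(T_i))$. By Jensen's inequality,
$$P\Big(\bigcap_iE_i\Big)\ge\beta\,\tilde{\mathbb E}\prod_{i=1}^{r-1}q(T_i)\ge\beta\exp\Big((r-1)\frac{\mathbb E[q\ln q]}{\beta}\Big)\ge\beta^r.$$

On this intersection, $d(g_0,g_r)\le rk\Delta$ and $e(g_r)\le k\Delta$. Under $P$, the classifiers $g_0$ and $g_r$ are independent copies of $f_1$. Averaging over the value $h$ of $g_0$ proves the claim. □

The second lemma shows that such concentration cannot hold for every labeling. When the radius is below $1/M$, it is a variant of the results of [9, 10]. Its new content is that the radius need not shrink as $M$ grows.

**Lemma 5** *Let $0<\tau<1$ and $M>10/\tau$. For $\eta\in[0,1]^M$, let $Q_\eta$ be a measure on $\{0,1\}^M$ of total mass at most 1 that depends continuously on $\eta$. Assume that $Q_\eta$ is supported on classifiers with excess error at most $1/10$ under $\eta$. Then for some $\eta$, every ball of radius $s=\tau/2000$ has $Q_\eta$-mass less than $\tau$.*

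*Proof.* Suppose not. We construct a continuous summary of $Q_\eta$ that has few degrees of freedom on most coordinates. We then use a fixed point to force the summary to take generic values.

*The summary.* Consider the radii $\sigma=s,3s,9s,\dots$, stopping at the first one that is at least 1. Put
$$\Lambda=\max_{h,\sigma}\frac{Q_\eta(\mathrm{Ball}(h,\sigma))}{\sigma^2}.$$
This is continuous in $\eta$, and by our supposition $\Lambda\ge\tau/s^2$.

Give the ball $A=\mathrm{Ball}(h,\sigma)$ the weight $w_A=\max\{0,\,Q_\eta(A)/\sigma^2-\Lambda/2\}$. Here balls are indexed by the pairs $(h,\sigma)$. Call $A$ *heavy* if $w_A>0$; a heavy ball always exists. For heavy $A$, let $m_A(x)$ be the mean of $g(x)$ when $g$ is drawn from $Q_\eta$ conditioned on $A$. Define
$$F_x(\eta)=\frac{\sum_{A\text{ heavy}}w_A\,\mathrm{clip}(3m_A(x)-1)}{\sum_{A\text{ heavy}}w_A}.$$
Each $F_x$ is continuous in $\eta$, because a term vanishes continuously when its ball ceases to be heavy.

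*The summary has few degrees of freedom.* Fix $\eta$. For each radius $\sigma$, select a maximal family of disjoint heavy balls of that radius. The family has at most $2/(\Lambda\sigma^2)$ members. Summing over the radii, the total number $L$ of selected balls satisfies
$$L\le\frac98\cdot\frac{2}{\Lambda s^2}<\frac3\tau.$$

Call $x$ *unsettled* if, for some selected ball with center $c$ and radius $\sigma$,
$$Q_\eta\{g\in\mathrm{Ball}(c,3\sigma):g(x)\ne c(x)\}\ge\Lambda\sigma^2/6.$$
The ball $\mathrm{Ball}(c,3\sigma)$ has mass at most $9\Lambda\sigma^2$. Thus the average over $x$ of the left side is at most $27\Lambda\sigma^3$. By Markov's inequality, one selected ball makes at most a fraction $162\sigma$ of the points unsettled. The total fraction of unsettled points is at most
$$\sum_\sigma\frac{324}{\Lambda\sigma}\le\frac{486}{\Lambda s}\le\frac{486s}{\tau}<\frac14.$$

Every heavy ball $A$ meets a selected ball of the same radius $\sigma$. Assign $A$ to one such ball, with center $c$, so that $A\subseteq\mathrm{Ball}(c,3\sigma)$. If $x$ is not unsettled, then $Q_\eta(A)>\Lambda\sigma^2/2$ gives $|m_A(x)-c(x)|<1/3$. Hence $\mathrm{clip}(3m_A(x)-1)=c(x)$.

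Let $c_1,\dots,c_L$ be the selected centers. Collecting the weights assigned to each, we obtain numbers $\lambda_1,\dots,\lambda_L$ such that
$$F_x(\eta)=\sum_{l=1}^L\lambda_lc_l(x)\qquad\text{whenever $x$ is not unsettled.}\tag{3}$$

*The fixed point.* Choose $t_1,\dots,t_M\in(1/3,2/3)$ linearly independent over the rationals. By Brouwer's theorem, some $\eta$ satisfies
$$\eta(x)=\mathrm{clip}\big(\eta(x)+t_x-F_x(\eta)\big)\qquad\text{for all }x.$$
Let $D$ be the set of points with $F_x(\eta)\ne t_x$. If $F_x<t_x$ then $\eta(x)=1$, and if $F_x>t_x$ then $\eta(x)=0$. Thus on $D$ the labels are noiseless and $|F_x-\eta(x)|>1/3$.

Every classifier in the support of $Q_\eta$ errs on at most $M/10$ noiseless points. So $\sum_{x\in D}|m_A(x)-\eta(x)|\le M/10$ for each heavy $A$. Also, $|\mathrm{clip}(3u-1)-y|\le\frac32|u-y|$ for $u\in[0,1]$ and $y\in\{0,1\}$. Therefore
$$\frac{|D|}{3}\le\sum_{x\in D}|F_x-\eta(x)|\le\frac32\cdot\frac M{10},$$
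which gives $|D|\le0.45M$.

At least $0.3M$ points are therefore neither in $D$ nor unsettled, and $0.3M>3/\tau>L$. By (3), the numbers $t_x$ at these points all lie in the rational span of $\lambda_1,\dots,\lambda_L$. This contradicts their linear independence. □

The two lemmas give the lower bound for model selection.

**Theorem 3** *Let $\alpha\in(0,1)$, and let $\mu$ be uniform on $M>10N^k/\alpha^{k-1}$ points. For any $N$ models and all $n,m$, there is a labeling under which, with probability at least $1-\alpha-\delta$,*
$$\min_jB_j>\epsilon(f_{\rm bayes})+\frac{\alpha^{k-1}}{2000\,k^2N^k}.$$
*The labeling can be chosen with $\eta(x)\ne1/2$ for all $x$.*

*Proof.* Put $\tau=\alpha^{k-1}/N^k$ and $\Delta=\tau/(2000k^2)$. Let $P_{j,\eta}$ be the law of the first fold classifier of model $j$. Its probabilities are polynomials in $\eta$. Define
$$Q_\eta(h)=\mathrm{clip}\big(2-20e(h)\big)\cdot\frac1N\sum_{j=1}^NP_{j,\eta}(h).$$
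This family satisfies the assumptions of Lemma 5. Let $\eta$ be the labeling given by that lemma. We claim that
$$P\Big(\min_jB_j^\circ>\epsilon(f_{\rm bayes})+\Delta\Big)>1-\alpha.\tag{4}$$

Otherwise, by the union bound, some model $j$ satisfies the hypothesis of Lemma 4 with $\beta\ge\alpha/N$. The clipped factor in $Q_\eta$ equals 1 when $e(h)\le k\Delta$. Hence some ball of radius $k^2\Delta=\tau/2000$ has $Q_\eta$-mass at least $\beta^{k-1}/N\ge\tau$, which is a contradiction.

There are finitely many possible tuples of output classifiers. The probability of each tuple and its value of $\min_jB_j^\circ-\epsilon(f_{\rm bayes})$ are continuous in $\eta$. Thus (4) holds on a relatively open set of labelings, and we may choose one that avoids $1/2$.

Finally, by Lemma 1, with probability at least $1-\delta$ we have $B_j\ge B_j^\circ$ for all $j$. □

The hard labelings therefore satisfy the noise condition of [1], with a constant that depends on $n$. No choice of $N$ models makes the convergence of the guarantee uniform in that constant. Some lower limit on $M$ is needed, since for $N\ge2^M$ every classifier can be made a model of its own.

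### 4.2 Models that attain the exponent

Using $N$ fixed thresholds near $1/2$, one per model, gives a gap of $O(1/N)$. To do better, each model chooses among $N^{k-1}$ thresholds by looking for a rare fluctuation in its training sample. The runs of one model seldom make the same choice, but it suffices that this happens for one of the $N$ models. The construction combines random thresholds [7] with the idea of extracting common random bits from correlated sources [16].

**Theorem 4** *Fix $k$, $\delta$ and $\gamma\in(0,1)$. Let $N$ be large enough, and let $\mu$ be uniform on $M\ge2N^k$ points. For all large enough $n,m$, there are $N$ deterministic, order-invariant models such that for every labeling*
$$\mathbb E\min_jB_j\le\epsilon(f_{\rm bayes})+N^{-k+\gamma}.$$

*Proof.* Let $G_1,\dots,G_k$ be independent standard normal variables. Write $\bar G$ for their mean and $\bar G_i$ for their mean with $G_i$ omitted. For a level $z$, put
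$$a=P\big(\min_i\bar G_i>z\big),\qquad b=P\big(\max_i\bar G_i>z\big).$$
The mean $\bar G$ is independent of the differences $\bar G_i-\bar G$. Hence, as $z\to\infty$,
$$a\ge P(\bar G>z+1)\,P\big(\min_i(\bar G_i-\bar G)>-1\big)=e^{-(k/2+o(1))z^2},$$
while $b\le ke^{-(k-1)z^2/2}$.

Choose $z$ so that $a=N^{-k+\gamma/2}$. These estimates give $b\le a^{(k-1)/k-o(1)}$, and so $a/b\ge N^{-1+\gamma/(2k)-o(1)}$. With $R=N^{k-1}$, define
$$\lambda=\sum_{v=1}^R(1-b)^{v-1}a\ge\tfrac12\min\{a/b,\,aR\}.$$
For large $N$ we have $N\lambda\ge N^{\gamma/(3k)}$, and therefore $(1-\lambda)^N\le N^{-k}$. We now fix $N$ and $M$ and let $n\to\infty$.

*The models.* For each $j\le N$ and $v\le R$, reserve a pair of points of $\mathcal X$, with all pairs disjoint. For a training sample $T$, let the *score* $Y_{jv}(T)$ be the difference between the relative frequencies of these two points in $T$, multiplied by $\sqrt{Mn/(2k)}$.

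Let the thresholds $\theta_{jv}$ enumerate the numbers $\frac12+iN^{-2k}$, $1\le i\le N^k$. Model $j$ finds the least $v$ with $Y_{jv}(T)>z$, taking $v=1$ if there is none. It predicts 1 at exactly those points whose average training label exceeds $\theta_{jv}$, and predicts 0 at unseen points.

*Agreement on a threshold.* The joint law of the scores does not depend on $\eta$. By the central limit theorem, the scores $Y_{jv}(S_i)$ of the individual folds converge jointly to independent standard normal variables. The score of a union of folds is the average of their scores.

Say that model $j$ *locks at $v$* if all $k$ scores $Y_{jv}(S\setminus S_i)$ exceed $z$, and no score $Y_{jv'}(S\setminus S_i)$ with $v'<v$ does. Each score of $S$ is the average of the corresponding $k$ scores. So in this case all $k+1$ runs use the threshold $\theta_{jv}$.

The probability that model $j$ locks at $v$ tends to $(1-b)^{v-1}a\le a$. The probability that no model locks tends to $(1-\lambda)^N$.

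*The bound.* Put $s=N^{-2k}/3$. Let $\pi_{jv}$ be the fraction of points with $|\eta(x)-\theta_{jv}|\le s$. These sets of points are disjoint, so $\sum_{j,v}\pi_{jv}\le1$.

With probability tending to 1 uniformly in $\eta$, the average label at every point $x$ is within $s$ of $\eta(x)$ in all $k+1$ training samples. On this event, every output has excess error at most $2(N^{-k}+s)\le3N^{-k}$. If in addition model $j$ locks at $v$, its outputs disagree on at most a fraction $\pi_{jv}$ of the points. Thus, on this event,
$$\min_jB_j^\circ-\epsilon(f_{\rm bayes})\le3N^{-k}+\sum_{j,v}\pi_{jv}\,I(j\text{ locks at }v)+I(\text{no model locks}).$$
Since $B_j^\circ\le2$ always, the expected gap is at most $4N^{-k}+N^{-k+\gamma/2}+o(1)$, uniformly in $\eta$. For large $N$ we have $4N^{-k}+N^{-k+\gamma/2}<N^{-k+\gamma}$. Lemma 1 completes the proof. □

## 5 Conclusions

With a fixed number of folds and no shared seed, the semi-supervised CV bound has a worst-case slack that neither more data nor a better learning algorithm removes. For one model and a known atomless marginal, the exact price is the factor $2-2^{-1/(k-1)}$. On a large finite domain with the uniform marginal, selecting among $N$ models reduces the gap to the Bayes error to $N^{-k+o(1)}$, and the exponent cannot be improved.

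The lower bounds on $B^\circ$ carry over to more than two classes, since merging all other predicted labels into label 0 increases neither error nor disagreement on a binary problem. We do not know the exact multi-class constant. Our matching constructions also use knowledge of the marginal, and we leave open whether the same values can be attained without it.
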